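# Multivariate Tail Copula in High Dimension: Sharp Relative Error Rates from Ranks

Claude

*Autonomous unpublished manuscript*

## Summary

Tail copulas of many variables take very small values, so a useful estimator must have small relative error. We consider an elliptical copula in dimension $d$ with unknown marginals and an unknown regularly varying radius. The correlation matrix need not be sparse or have a factor structure. We assume a known lower bound on its smallest eigenvalue and a sign condition, which holds for all matrices with nonnegative entries and for all well-conditioned matrices. One pair of coordinates satisfies a second order condition with known exponent $\beta$.

We construct a rank-based estimator which, if $H^3\log d$ is below a small multiple of the sample size $n$, has relative error of order
$$\sqrt{H^3\log d/n}+n^{-\beta/(2\beta+1)}\log(eH),$$
simultaneously for all groups of variables and all thresholds at which the normalized tail copula is at least $e^{-H}$. This rate is minimax optimal for $H$ between a constant and $\sqrt d$. At a single point the first term improves to $H/\sqrt n$, provided $H\log^2d$ is below a small multiple of $\sqrt n$, and this is also optimal. The empirical tail copula needs $e^{H}$ observations.

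*Keywords:* Elliptical copula, High dimension, Kendall's tau, Minimax rate, Relative error, Tail copula.

## 1 Introduction

A risk manager holding thousands of positions wants to know which groups of them may suffer extreme losses together, and how likely this is. Such probabilities are tiny, so an error bound has to be relative. The group of interest is usually found by inspecting the data, so the bound has to hold for all groups at once.

Let $X=(X_1,\dots,X_d)^T$ have continuous marginals $F_j$, and put $V_j=1-F_j(X_j)$. Its *tail copula* is
$$\lambda(x)=\lim_{t\to0}t^{-1}P(V_1\le tx_1,\dots,V_d\le tx_d),\qquad x\in(0,\infty]^d,\tag{1.1}$$
where $I=I(x)=\{j:x_j<\infty\}$ is nonempty. Infinite arguments remove coordinates, so (1.1) covers all subvectors. We measure the rarity of the joint extreme by
$$H(x)=\log\Big(e\,\min_jx_j\big/\lambda(x)\Big)\ge1 .\tag{1.2}$$
Thus $e^{1-H(x)}$ is the limiting probability that all thresholds are exceeded, given that the highest one is.

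Nonparametric estimation of (1.1) goes back to Huang (1992). Finite sample results for high dimension are due to Goix, Sabourin and Clémençon (2015) and Bücher, Choi, Effertz and Volgushev (2026); for parametric models see Einmahl, Kiriliouk and Segers (2018). These results concern absolute errors, or parameters fitted to empirical tail dependence functions. An empirical tail copula cannot describe a joint extreme that has never been observed.

Klüppelberg, Kuhn and Peng (2006) proposed to avoid the curse of dimensionality by assuming that $X$ has the copula of an elliptical vector
$$Z=GAU.\tag{1.3}$$
Here $U$ is uniform on the unit sphere, $AA^T=R=(\rho_{ij})$ is a correlation matrix, and $G>0$ is independent of $U$ with $P(G>\cdot)\in RV_{-\alpha}$. Writing $U$ as the direction of a standard normal vector, their Theorem 5.1 becomes
$$\lambda(x)=m_\alpha^{-1}E\Big[\min_{j\in I}x_j(W_j)_+^\alpha\Big],\qquad W\sim N(0,R),\quad m_\alpha=E(W_1)_+^\alpha .\tag{1.4}$$
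This is the extremal $t$ model (Opitz (2013)). They estimate $R$ by Kendall's tau and $\alpha$ from bivariate empirical tail copulas, and plug both into (1.4). Their theory, like that of Krajina (2012), keeps the dimension fixed, and then the error in $R$ is negligible. It does not say how much of the curse the model removes.

We answer this question under conditions (C1)–(C3) below. To estimate, with a given relative accuracy, all values of the tail copula with $H(x)\le H$, a sample of order $H^3\log d$ suffices. It is also necessary when $H$ lies between a constant and $\sqrt d$. For a single value the order is $H^2$, up to a factor $\log^2d$.

There are two obstacles. First, the Kendall estimator of $R$ may be indefinite, and then (1.4) cannot be evaluated at it. Second, replacing it by a nearby correlation matrix controls only the entrywise error $\delta$, and such an error can change $\log\lambda$ by the order $H^2\delta$. We therefore use the nearby matrix only as a starting point. We shift the mean of $W$ by the solution of a fixed point equation and take one Taylor step back to the Kendall estimator. The key to the analysis is a bound on the Hessian of the logarithm of (1.4), which shows that this shift removes the largest second order term.

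Chernozhukov, Chetverikov and Kato (2015) and Chernozhukov, Chetverikov and Koike (2023) compare Gaussian probabilities of rectangles in absolute error. From the latter we take the idea of splitting off an independent Gaussian component. Relative bounds are known for the rare *exit* from a rectangle (see arXiv:2612.19649, Section 1.4), which is a union, whereas (1.1) is an intersection. Koltchinskii and Zhilova (2021) treat smooth functionals of observed Gaussian samples with $d<n$. Our treatment of Kendall's tau builds on Wegkamp and Zhao (2016) and Barber and Kolar (2018). We also use two devices of Maurey: his concentration argument (Maurey (1991)), and his sampling argument in the form given by Oliveira (2016).

Section 2 contains the estimator and its error bounds. Section 3 gives lower bounds and comparisons. Section 4 relates the tail copula to probabilities at finite levels. All proofs are in Section 5.

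## 2 Methodologies and Main Results

Fix $0<\sigma\le1/2$, $K\ge1$, $0<\alpha_0<\alpha_1$ and $\beta,B>0$. Let $\mathcal C$ be the set of correlation matrices, of the size required by the context, whose eigenvalues are all at least $\sigma^2$. For $d\ge 2$, let $\mathcal P_d$ be the class of distributions with continuous marginals that satisfy the following conditions.

**(C1)** $X$ has the copula of (1.3), with $R\in\mathcal C$ and $P(G>\cdot)\in RV_{-\alpha}$ for some $\alpha\in[\alpha_0,\alpha_1]$.

**(C2)** $a^TRa\le K|a|^TR|a|$ for all $a\in\mathbb R^d$, where $|a|=(|a_1|,\dots,|a_d|)^T$.

**(C3)** $|t^{-1}P(V_1\le t,V_2\le t)-\lambda(1,1,\infty,\dots,\infty)|\le Bt^\beta$ for $0<t\le1$.

Condition (C2) holds with $K=1$ if all correlations are nonnegative. More generally, it holds with $K=1+2K'/\sigma^2$ if $R$ is the sum of an entrywise nonnegative matrix and a matrix of operator norm at most $K'$. The largest eigenvalue of $R$ may be of order $d$.

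The letters $c,C$ denote positive constants depending only on $\sigma,K,\alpha_0,\alpha_1,\beta,B$. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix, and
$$r_n=n^{-\beta/(2\beta+1)}.$$

We observe $n$ iid copies of $X$ and split them into two halves. The first half, of size $n_1=\lfloor n/2\rfloor$, is used for $\alpha$. By Hult and Lindskog (2002), the tail dependence coefficient in (C3) equals $\lambda_2(\alpha,\rho_{12})$, where
$$\lambda_2(\alpha,\rho)=\int_{(\pi/2-\arcsin\rho)/2}^{\pi/2}\cos^\alpha\theta\,d\theta\Big/\int_0^{\pi/2}\cos^\alpha\theta\,d\theta .$$
Put $k=\lceil n_1^{2\beta/(2\beta+1)}\rceil$. Let $k\widehat\lambda^{\rm emp}$ be the number of observations in this half that are among the $k$ largest in both coordinate 1 and coordinate 2. Let $\check\rho=\sin(\pi\check\tau/2)$, where $\check\tau$ is Kendall's tau for this pair, and truncate $\check\rho$ to $|\check\rho|\le1-\sigma^2$. As in Klüppelberg, Kuhn and Peng (2006), we take $\widehat\alpha$ to minimize $|\lambda_2(\cdot,\check\rho)-\widehat\lambda^{\rm emp}|$, here over $[\alpha_0,\alpha_1]$.

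From the second half we compute the matrix $\widehat T$ of Kendall's taus and put $\widehat R=\sin(\pi\widehat T/2)$, entrywise. Let $\widetilde R$ be a measurably chosen minimizer of $\|\Gamma-\widehat R\|$ over $\Gamma\in\mathcal C$. This is a semidefinite program.

Given $x$, restrict all vectors and matrices to $I=I(x)$, and define a noncentral version of (1.4):
$$f(\Gamma,u)=\log\Big(m_\alpha^{-1}E\Big[\min_{j\in I}x_j(W_j+u_j)_+^\alpha\Big]\Big),\qquad W\sim N(0,\Gamma).\tag{2.1}$$
With $\alpha=\widehat\alpha$ in (2.1), let $\widehat u$ be the limit of the iteration
$$u\mapsto(\widehat R-\widetilde R)\nabla_uf(\widetilde R,u),\tag{2.2}$$
started at $u=0$. Our estimator is the Taylor step from $(\widetilde R,\widehat u)$ to $(\widehat R,0)$:
$$\log\widehat\lambda(x)=f(\widetilde R,\widehat u)+\sum_{i<j}(\widehat R-\widetilde R)_{ij}\frac{\partial f}{\partial\Gamma_{ij}}(\widetilde R,\widehat u)-\widehat u^T\nabla_uf(\widetilde R,\widehat u).\tag{2.3}$$
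If (2.2) does not converge, set $\widehat\lambda(x)=\min_jx_j$. The estimator depends on the data only through ranks. If $\widehat R\in\mathcal C$, then $\widetilde R=\widehat R$ and $\widehat u=0$, so (2.3) is the plug-in estimator.

Our main result covers the whole tail copula.

**Theorem 2.1.** *Suppose that (C1)–(C3) hold, and let $q\ge1$. With probability at least $1-Ce^{-q}$, simultaneously for all $x$ with $H(x)^3(\log d+q)\le cn$,*
$$\Big|\log\frac{\widehat\lambda(x)}{\lambda(x)}\Big|\le C\left(\sqrt{\frac{H(x)^3(\log d+q)}{n}}+\sqrt q\,r_n\log(eH(x))\right).$$

At a point chosen in advance, the same estimator is more accurate.

**Theorem 2.2.** *Suppose that (C1)–(C3) hold. Fix $x$ and $q\ge1$ such that $H=H(x)$ satisfies $H^2(\log d+q)\le cn$. With probability at least $1-Ce^{-q}$,*
$$\Big|\log\frac{\widehat\lambda(x)}{\lambda(x)}\Big|\le C\left(H\sqrt{\frac qn}+\frac{H^2(\log d+q)\log d}{n}+\sqrt q\,r_n\log(eH)\right).$$

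**Remark 2.3.** (a) Theorem 2.1 applies to groups and thresholds selected from the data, such as the group of a given size with the largest estimated joint risk.

(b) Condition (C3) is used only for $\widehat\alpha$. Any estimator with values in $[\alpha_0,\alpha_1]$, computed from the first half, may be used instead. The last term in both bounds then becomes $|\widehat\alpha-\alpha|\log(eH)$.

(c) The quantities in (2.2) and (2.3) are integrals against a log-concave density in $|I|+1$ variables; see (5.2). In the range of the theorems, (2.2) converges geometrically. We do not analyse numerical integration error.

## 3 Theoretical Comparisons

The next theorem applies to all estimators, whether or not they are based on ranks. For $J\subset\{1,\dots,d\}$, let $x^J$ have entries $1$ on $J$ and $\infty$ elsewhere.

**Theorem 3.1.** *Let $B$ be at least a constant depending on $\alpha_0,\alpha_1,\beta$. There is a constant $H_0$ such that the following holds for $H_0\le H\le d$, all $n$, and every estimator $\check\lambda$.*

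*(a) For some $P\in\mathcal P_d$, with probability at least $1/4$,*
$$\sup_{x:H(x)\le H}\Big|\log\frac{\check\lambda(x)}{\lambda(x)}\Big|\ge c\left(\min\Big\{1,\sqrt{\frac{H^3\log(ed/H)}n}\Big\}+r_n\log H\right).$$

*(b) There is a set $J$, not depending on the estimator, such that for some $P\in\mathcal P_d$ with $H(x^J)\le H$, with probability at least $1/4$,*
$$\Big|\log\frac{\check\lambda(x^J)}{\lambda(x^J)}\Big|\ge c\Big(\frac H{\sqrt n}+r_n\log H\Big).$$

*In both parts, the first term is a lower bound even if the marginals and the law of $G$ are known.*

Combining this with Section 2 gives the minimax rates in probability.

**Corollary 3.2.** *Let $B$ be as in Theorem 3.1. If $H_0\le H\le\sqrt d$ and $H^3\log d\le cn$, the minimax rate over $\mathcal P_d$ for the largest relative error on $\{x:H(x)\le H\}$ is*
$$\sqrt{H^3\log d/n}+r_n\log H .$$
*If $H_0\le H\le d$ and $H\log^2d\le c\sqrt n$, the minimax rate at the point $x^J$ of Theorem 3.1(b), over the distributions with $H(x^J)\le H$, is*
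$$H/\sqrt n+r_n\log H .$$
*The estimator (2.3) attains both rates.*

We compare (2.3) with two other estimators. An empirical tail copula based on $k\le n$ upper order statistics takes values in $k^{-1}\mathbb N_0$. Its relative error at $x^J$ is therefore at least one whenever $\lambda(x^J)\le1/(2k)$, so it needs $n\ge ce^{H(x^J)}$. For example, if $R$ is the identity matrix, then $H(x^J)$ is of order $|J|$. The empirical estimator is then confined to groups of size $O(\log n)$. Theorem 2.1 handles all groups of size $o((n/\log d)^{1/3})$ at once.

Plugging $\widetilde R$ into (1.4) without correction is covered by Lemma 5.2, even without (C2). The resulting bound has $H^2\sqrt{\log d/n}$ as its first term. By (5.13), an argument using only the entrywise accuracy of $\widetilde R$ cannot improve this. We do not know whether the rates of Corollary 3.2 can be attained without (C2).

Finally, the two parameters exchange roles as $H$ grows. For bounded $H$ and $d$, the error in $\alpha$ dominates. But this error is amplified only by $\log H$, whereas the error in $R$ is amplified by $H$ at a point and by $H^{3/2}$ uniformly.

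## 4 Joint Exceedances at Finite Levels

The limit (1.1) is taken for fixed $d$. For Gaussian scale mixtures, including the $t$ copulas, it is accurate in relative terms uniformly in the dimension.

**Proposition 4.1.** *Let $X$ have the copula of $\zeta W$, where $W\sim N(0,R)$ with $R$ nonsingular, and $\zeta>0$ is independent of $W$. Suppose that, for some $\alpha\in[\alpha_0,\alpha_1]$ and $\kappa\in[1/B',B']$,*
$$|s^\alpha P(\zeta>s)-\kappa|\le B's^{-\alpha\beta}\qquad\text{for all }s>0.$$
*Then there are $t_0,C'>0$, depending only on $\alpha_0,\alpha_1,\beta,B'$, such that for all nonempty $J$ and $t\le t_0$,*
$$\left|\frac{P(V_j\le t\text{ for all }j\in J)}{t\lambda(x^J)}-1\right|\le C't^\beta .$$

In this case the bounds of Section 2 carry over to $t\widehat\lambda(x^J)$, as an estimator of the joint exceedance probability, with an additional term $C't^\beta$.

## 5 Proofs

Until the end of Lemma 5.4 we fix $x$ and a value $\alpha\in[\alpha_0,\alpha_1]$, not necessarily the true one. We discard the coordinates outside $I$ and assume $p=|I|\ge2$, the case $p=1$ being trivial. By homogeneity we may assume $\min_jx_j=x_{j_0}=1$. Put $b_j=x_j^{-1/\alpha}\le 1$ and
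$$\omega(w)=\min_jx_j(w_j)_+^\alpha=\int_0^\infty1\{w\ge rb\}\,\alpha r^{\alpha-1}dr\le(w_{j_0})_+^\alpha .$$
Write $\Lambda=e^f$, and $H=1-f(R,0)$. At the true $\alpha$ this is $H(x)$.

Let $\Phi$ be the standard normal distribution function, and set $\ell(y)=-\log\Phi(y/\sigma)$, $\varphi=-\ell'$ and $\psi=\ell''$. Then $\psi=\varphi(\varphi+y/\sigma^2)$. By Sampford (1953), $0<\psi<\sigma^{-2}$ and $\psi'<0$. So $\varphi$ is positive, decreasing and convex. Moreover,
$$\varphi^2\le C\ell,\qquad\varphi\le C(\psi+\varphi^2),\qquad|\psi'|\le C(1+y_+)\psi .\tag{5.1}$$
The first bound follows from the behaviour at $\pm\infty$. The second holds because $\psi\ge\varphi$ for $y\ge1$ and $\varphi\ge\varphi(1)$ for $y\le1$. For the third, use $-\psi'=\psi(\varphi+y/\sigma^2)-\varphi(\sigma^{-2}-\psi)$.

For $z=(\Gamma,u)$ with $\Gamma\in\mathcal C$, put $\Gamma_0=\Gamma-\sigma^2\mathrm{Id}$. For $(g,s)\in\mathbb R^p\times\mathbb R$ define
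$$y=\Gamma_0^{1/2}g+u-e^sb,\qquad L=\sum_j\ell(y_j),\qquad\Omega=\tfrac12\|g\|_2^2-\alpha s+L .$$
Splitting off an independent $N(0,\sigma^2\mathrm{Id})$ component of $W$ gives $P(W+u\ge e^sb)=E_ge^{-L}$, where $g$ is standard normal. Hence
$$\Lambda(z)=\frac{\alpha}{m_\alpha(2\pi)^{p/2}}\iint e^{-\Omega}\,dg\,ds .\tag{5.2}$$

Let $\langle\cdot\rangle$, Var and Cov refer to the probability density proportional to $e^{-\Omega}$. From now on $\varphi$ and $\psi$ also denote the vectors with entries $\varphi_j=\varphi(y_j)$ and $\psi_j=\psi(y_j)$. Put
$$S=\sum_j\psi_j,\qquad\mu=\mu(z)=\langle\varphi\rangle,\qquad h=h(z)=1+|f(z)| .$$
Differentiation under the integral is justified by the polynomial growth of $\varphi$ and its derivatives, together with $E_ge^{-L}\le1-\Phi(e^s-u_{j_0})$. It gives
$$\nabla_uf=\mu,\qquad M:=-\nabla_u^2f=\operatorname{diag}\langle\psi\rangle-\operatorname{Cov}(\varphi).$$

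We use two results from Brascamp and Lieb (1976).

* If $\nabla^2\Omega$ is positive definite, then $\operatorname{Var}\Theta\le\langle\nabla\Theta^T(\nabla^2\Omega)^{-1}\nabla\Theta\rangle$.
* (Prékopa–Leindler.) If nonnegative measurable functions satisfy $f_3((\xi+\xi')/2)^2\ge f_1(\xi)f_2(\xi')$ for all $\xi,\xi'$, then $(\int f_3)^2\ge\int f_1\int f_2$.

The quadratic form of $\nabla^2\Omega$ at $(\dot g,\dot s)$ is
$$\|\dot g\|_2^2+\dot s^2e^sb^T\varphi+\sum_j\psi_j\dot y_j^2,\qquad\dot y=\Gamma_0^{1/2}\dot g-\dot se^sb .$$
It is positive definite and dominates its last sum. Hence, for smooth functions $\Theta$ of $y$ with polynomial growth,
$$\operatorname{Var}\Theta\le\Big\langle\sum_j(\partial_j\Theta)^2/\psi_j\Big\rangle .\tag{5.3}$$
Taking $\Theta=v^T\varphi$ shows that $M$ is positive semidefinite, and that $\operatorname{Var}(v^T\varphi)\le\|v\|^2\langle S\rangle$.

**Lemma 5.1.** *There is $c_0\in(0,1]$ such that, for $\Gamma\in\mathcal C$ and $\|u\|\le c_0$,*
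$$\langle\|\varphi\|_2^2\rangle+\langle S\rangle+\|\mu\|_1+\langle\varphi^T\Gamma\varphi\rangle+\log p\le Ch,\qquad\langle\|\varphi\|_1^2\rangle\le Ch^2,\qquad\langle S^4\rangle\le Ch^4 .$$
*Moreover, for every $p\times p$ matrix $D$,*
$$\big\langle S\,\|D(\varphi-\mu)\|^2\big\rangle\le C\|D\|^2h^2\log p .\tag{5.4}$$

*Proof. Step 1: first moments.* We have $E_ge^{-L/2}\le(1-\Phi(e^s-1))^{1/2}$. So (5.2) gives $\langle e^{L/2}\rangle\le C/\Lambda$. By Jensen's inequality and (5.1), $\langle L\rangle\le Ch$ and $\langle\|\varphi\|_2^2\rangle\le Ch$.

Let $P^*$ be the law with density proportional to $\omega(W+u)$ relative to $N(0,\Gamma)$. Then $E^*W=\Gamma\mu$. By the Jensen and Cauchy–Schwarz inequalities,
$$\tfrac12\mu^T\Gamma\mu\le\log E^*e^{\mu^TW/2}\le\tfrac14\mu^T\Gamma\mu+\log\frac{(E\,\omega(W+u)^2)^{1/2}}{m_\alpha\Lambda}.$$
Hence $\mu^T\Gamma\mu\le Ch$.

As a Gaussian integral, $\Lambda$ satisfies the heat equation (Plackett (1954)): its derivative in a symmetric direction $D$ is $\frac12\operatorname{tr}(D\nabla_u^2\Lambda)$. Differentiating $\Lambda(t^2\Gamma,tu)=t^\alpha\Lambda(\Gamma,u)$ at $t=1$ therefore yields
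$$\operatorname{tr}(\Gamma M)=\mu^T\Gamma\mu+u^T\mu-\alpha .$$
Since $M$ is positive semidefinite, $\sigma^2\operatorname{tr}M\le\operatorname{tr}(\Gamma M)$. Thus
$$\langle S\rangle\le\operatorname{tr}M+\langle\|\varphi\|_2^2\rangle\le Ch+\sigma^{-2}c_0\|\mu\|_1 .$$
By (5.1), $\|\mu\|_1\le C(\langle S\rangle+h)$. For small $c_0$, both $\langle S\rangle$ and $\|\mu\|_1$ are therefore at most $Ch$. It follows that
$$\langle\varphi^T\Gamma\varphi\rangle\le\mu^T\Gamma\mu+\langle S\rangle\le Ch,\qquad\langle\|\varphi\|_1^2\rangle\le\|\mu\|_1^2+\langle S\rangle\le Ch^2 .$$

Integration by parts gives $\langle g\rangle=\Gamma_0^{1/2}\mu$. Consequently
$$\langle y_j\rangle\le(\Gamma\mu)_j+u_j\le(\mu^T\Gamma\mu)^{1/2}+1\le C\sqrt h .\tag{5.5}$$
As $\ell$ is convex and decreasing, $Ch\ge\langle L\rangle\ge p\,\ell(C\sqrt h)\ge pe^{-Ch}$. This proves $\log p\le Ch$.

*Step 2: moments of $S$.* For $y_j>2\sigma\sqrt{\log p}$ we have $(1+y_j)^2\psi_j\le C/p$. So (5.1) gives
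$$\sum_j\psi'(y_j)^2/\psi_j\le C(S\log p+1)\le Ch(S+1).$$
By (5.3), $\langle S^2\rangle\le Ch^2$, and
$$\operatorname{Var}(S^2)\le Ch\langle S^2(S+1)\rangle\le\tfrac12\langle S^4\rangle+Ch^4 .$$
Since $S$ is bounded, $\langle S^4\rangle\le Ch^4$.

*Step 3: proof of (5.4).* For two points $\xi,\xi'\in\mathbb R^{p+1}$, with images $y,y'$, put
$$\gamma_j=\ell(y_j)+\ell(y_j')-2\ell\Big(\frac{y_j+y_j'}2\Big),\qquad\gamma(\xi,\xi')=\sum_j\gamma_j .$$
Each $y_j$ is concave in $\xi$, and $\ell$ is decreasing. Hence
$$\Omega(\xi)+\Omega(\xi')-2\Omega((\xi+\xi')/2)\ge\gamma(\xi,\xi').\tag{5.6}$$

The number $\gamma_j$ is the integral of $\psi$ between $y_j$ and $y_j'$, weighted by the distance to the nearer endpoint. The unweighted integral is $\iota_j=|\varphi(y_j)-\varphi(y_j')|$. On this interval $\psi\le\bar\psi_j:=\psi(y_j)+\psi(y_j')$. So at least half of $\iota_j$ comes from points at distance at least $\iota_j/(4\bar\psi_j)$ from both endpoints. This gives $\iota_j^2\le8\bar\psi_j\gamma_j$, and thus
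$$\|\varphi(\xi)-\varphi(\xi')\|_1^2\le8\big(S(\xi)+S(\xi')\big)\gamma(\xi,\xi').\tag{5.7}$$

Assume $\|D\|=1$, and let $\Xi_i=(D(\varphi-\mu))_i$. By (5.3) and Markov's inequality, the set $\mathcal B_i=\{\Xi_i^2\le4\langle S\rangle,\ S\le4\langle S\rangle\}$ has probability at least $1/2$. Put $\Upsilon_i(\xi)=\inf_{\xi'\in\mathcal B_i}\gamma(\xi,\xi')$, which is upper semicontinuous.

By (5.6), the Prékopa–Leindler inequality applies to $e^{\Upsilon_i-\Omega}$, $1_{\mathcal B_i}e^{-\Omega}$ and $e^{-\Omega}$. It gives $\langle e^{\Upsilon_i}\rangle\le2$, and so $\langle(1+\max_i\Upsilon_i)^2\rangle^{1/2}\le C\log p$. By (5.7), $\Xi_i^2\le C(S+h)(1+\Upsilon_i)$. Now (5.4) follows from the Cauchy–Schwarz inequality and Step 2. ∎

A *direction* is a pair $a=(D,v)$, where $D$ is symmetric with zero diagonal. Define
$$N_z(a)=\sqrt H\,\|D\mu(z)+v\|+H\sqrt{\log p}\,\|D\| .$$

**Lemma 5.2.** *For $\Gamma\in\mathcal C$,*
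$$f'(z)a=\langle Q_a\rangle,\qquad Q_a=\tfrac12\varphi^TD\varphi+v^T\varphi .\tag{5.8}$$
*There is $c_1\in(0,c_0]$ such that, on the convex set*
$$\mathcal N=\{(\Gamma,u):\Gamma\in\mathcal C,\ \|\Gamma-R\|\le c_1/H,\ \|u\|\le c_1\},$$
*we have $h\le2H$ and*
$$|f'(z)a|\le C(H^2\|D\|+H\|v\|),\qquad|f''(z)[a,a']|\le CN_z(a)N_z(a') .$$
*In particular, $\|\mu'(z)a\|_1\le C\sqrt H\,N_z(a)$ on $\mathcal N$.*

*Proof.* By the heat equation, differentiating $\Lambda$ in the direction $a$ amounts to applying
$$\mathcal D_a=\tfrac12\sum_{i\ne j}D_{ij}\partial_i\partial_j+\sum_jv_j\partial_j$$
to $e^{-L}$, as a function of $y$, in (5.2). Since $\mathcal D_ae^{-L}=Q_ae^{-L}$, we obtain (5.8).

Lemma 5.1 now gives $|f'(z)a|\le C(h^2\|D\|+h\|v\|)$. Along a segment in $\mathcal N$ starting at $(R,0)$, the derivative of $f$ is thus at most $Cc_1H$ in absolute value as long as $h\le2H$. For small $c_1$, continuity shows that $h\le2H$ throughout.

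Let $a'=(D',v')$, $w=D\varphi+v$ and $w'=D'\varphi+v'$. Then $\partial_jQ_{a'}=-\psi_jw_j'$, and $\partial_i\partial_jQ_{a'}=\psi_i\psi_jD'_{ij}$ for $i\ne j$. Applying $\mathcal D_a$ to $Q_{a'}e^{-L}$ yields
$$f''(z)[a,a']=\operatorname{Cov}(Q_a,Q_{a'})-\Big\langle\sum_j\psi_jw_jw_j'\Big\rangle+\tfrac12\Big\langle\sum_{i\ne j}D_{ij}D_{ij}'\psi_i\psi_j\Big\rangle .$$
By (5.3) and Lemma 5.1,
$$\operatorname{Var}Q_a\le\Big\langle\sum_j\psi_jw_j^2\Big\rangle\le2\langle S\rangle\|D\mu+v\|^2+2\big\langle S\|D(\varphi-\mu)\|^2\big\rangle\le CN_z(a)^2 .$$
The Cauchy–Schwarz inequality bounds the first two terms of $f''$. The third is at most $\|D\|\|D'\|\langle S^2\rangle\le CH^2\|D\|\|D'\|$.

For the last claim, take $a'=(0,v')$ with $\|v'\|\le1$. ∎

The next lemma is deterministic. It shows that (2.3) agrees with the linearization of $f$ at the true matrix up to a small remainder, although $\widetilde R$ and $\widehat u$ depend on $\widehat R$.

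**Lemma 5.3.** *Let $\Delta=\widehat R-R$ and $z_0=(R,0)$. Suppose that $\|\Delta\|\le\delta$ and $\|\widetilde R-\widehat R\|\le\delta$, with $\delta H\le c$. Then (2.2) converges, and*
$$\Big|\log\widehat\lambda(x)-f(z_0)-\tfrac12\langle\varphi^T\Delta\varphi\rangle\Big|\le C\big(H\|\Delta\mu\|^2+H^2\delta^2\log p\big),$$
*where $\langle\cdot\rangle$ and $\mu$ are taken at $z_0$.*

*Proof.* For $\|u\|\le c_1$, the point $(\widetilde R,u)$ lies in $\mathcal N$. By Lemmas 5.1 and 5.2, on this ball the map (2.2) is bounded by $C\delta H$ and has Lipschitz constant at most $C\delta H$. For small $c$ it is thus a contraction of the ball, and $z_1=(\widetilde R,\widehat u)\in\mathcal N$.

Put $a=z_1-z_0$, $a_0=(\Delta,0)$ and $z_t=z_0+ta$. Then (2.3) reads $\log\widehat\lambda=f(z_1)+f'(z_1)(a_0-a)$. Therefore
$$\log\widehat\lambda-f(z_0)-f'(z_0)a_0=\int_0^1f''(z_t)[a,a_0-ta]\,dt .\tag{5.9}$$

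Let $N^*=\max_{0\le t\le1}N_{z_t}(a)$. By Lemma 5.2, $\|\mu(z_t)-\mu(z_{t'})\|_1\le C\sqrt HN^*$ for all $t,t'\in[0,1]$. The matrix parts of $a$ and $a_0$ have entries at most $2\delta$ in absolute value. Hence $N_{z_t}(a)$ and $N_{z_t}(a_0)$ each vary by at most $C\delta HN^*$ as $t$ runs over $[0,1]$.

We have $a_0-a=(\widehat R-\widetilde R,-\widehat u)$. The fixed point equation makes the first term of $N_{z_1}(a_0-a)$ vanish, so $N_{z_1}(a_0-a)\le H\delta\sqrt{\log p}$. The triangle inequality gives
$$N^*\le H\delta\sqrt{\log p}+N_{z_0}(a_0)+C\delta HN^* .$$
For small $c$, the last term can be absorbed. Thus $N^*$ and all $N_{z_t}(a_0)$ are at most $C(\sqrt H\|\Delta\mu\|+H\delta\sqrt{\log p})$. Insert this in (5.9) and apply Lemma 5.2. ∎

**Lemma 5.4.** *As a function of $\alpha\in[\alpha_0,\alpha_1]$, $f(R,0)$ satisfies $|\partial_\alpha f(R,0)|\le C\log(eH)$. In particular, the values of $H$ at any two such $\alpha$ are within a factor $C$.*

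*Proof.* On $\{W>0\}$, let $j^*$ be the almost surely unique index attaining the minimum in $\omega(W)$. With $P^*$ as in Lemma 5.1,
$$\partial_\alpha f(R,0)=E^*\log W_{j^*}-\partial_\alpha\log m_\alpha .\tag{5.10}$$
Since $W_{j^*}\le W_{j_0}$, we have $E^*\log W_{j^*}\le\log(R\mu)_{j_0}\le\log(C\sqrt H)$.

For $0<\varepsilon\le c_1$ we have $\omega(W)1\{\min_jW_j>\varepsilon\}\ge\omega(W-\varepsilon\mathbf 1)$. So Lemma 5.2 gives
$$P^*(\min_jW_j>\varepsilon)\ge e^{f(R,-\varepsilon\mathbf 1)-f(R,0)}\ge e^{-C\varepsilon H}.$$
Hence $P^*(W_{j^*}\le\varepsilon)\le C\varepsilon H$ for all $\varepsilon>0$, and $E^*\log W_{j^*}\ge-\log(CH)-1$. This proves the first claim. The second follows from $|\partial_\alpha\log H|\le C$. ∎

We now return to all $d$ coordinates and treat the random errors. Let $T=\frac2\pi\arcsin R$, entrywise, and let $\circ$ denote the entrywise product. Taylor's formula gives $\widehat R-R=\Delta_1+\Delta_2$, where
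$$\Delta_1=\tfrac\pi2\cos(\pi T/2)\circ(\widehat T-T),\qquad\|\Delta_2\|\le C\|\widehat T-T\|^2 .$$
Both matrices have zero diagonal.

**Lemma 5.5.** *Under (C1) and (C2), for $v\in[0,\infty)^d$, $q\ge1$ and all $i,j$,*
$$\|v^T\Delta_1v\|_{L^q}\le C\,v^TRv\Big(\sqrt{\frac qn}+\frac qn\Big),\qquad\|(\Delta_1v)_j\|_{L^q}\le C\sqrt{\frac{q\,v^TRv}n},\qquad\|\widehat T_{ij}-T_{ij}\|_{L^q}\le C\sqrt{\frac qn}.$$

*Proof.* Let $Y=\operatorname{sign}(X-X')$, with $X'$ an independent copy of $X$. The difference of two independent copies of $GU$ is rotation invariant and almost surely nonzero. Hence $Y$ has the law of $\operatorname{sign}(W)$, and $\widehat T$ is a U-statistic with kernel $YY^T$ and mean $T$; see Lindskog, McNeil and Schmock (2003).

Let $|a_j|\le v_j$ for all $j$. A convex function on a box is maximal at a vertex, so (C2) gives $a^TRa\le Kv^TRv$. In particular, $\|a\|_2^2\le Cv^TRv$.

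Write $W=(R-\sigma^2\mathrm{Id})^{1/2}g+\sigma g'$ with independent standard normal vectors $g,g'$. Given $g$, the signs $Y_j$ are independent. The mean of $Y_j$ is an odd, $\sigma^{-1}$-Lipschitz function of the $j$th entry of $(R-\sigma^2\mathrm{Id})^{1/2}g$. Thus $E(a^TY\mid g)$ is a centred Lipschitz function of $g$, with squared Lipschitz constant at most $\sigma^{-2}Kv^TRv$. Hoeffding's lemma and Gaussian concentration give
$$Ee^{ta^TY}\le\exp(Ct^2v^TRv),\qquad t\in\mathbb R .$$

The kernel of $(\Delta_1v)_j$ is $\frac\pi2Y_ja^TY$ for such an $a$. It is therefore sub-Gaussian with scale $C(v^TRv)^{1/2}$.

For the quadratic form, expand the cosine in its power series. The entrywise power $T^{\circ2l}$ equals $E\varepsilon\varepsilon^T$, where $\varepsilon$ is the coordinatewise product of $2l$ independent copies of $Y$. So the kernel of $v^T\Delta_1v$ is a signed mixture of the squares $((v\circ\varepsilon)^TY)^2$, with total variation at most $\frac\pi2\cosh\frac\pi2$. It is therefore sub-exponential with scale $Cv^TRv$.

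A U-statistic of order two is an average of means of independent copies of its kernel, here at least $cn$ copies (Hoeffding (1963)). The three bounds follow from Minkowski's inequality and the moment forms of the Bernstein and Hoeffding inequalities. ∎

**Lemma 5.6.** *Under (C1) and (C3), $|\widehat\alpha-\alpha|\le C\sqrt q\,r_n$ with probability at least $1-Ce^{-q}$.*

*Proof.* We may assume $q\le k$, since otherwise the bound is trivial. In the first half, let $\nu_1,\nu_2,\nu_{12}$ count the observations with $V_1\le k/n_1$, with $V_2\le k/n_1$, and with both. Then
$$|k\widehat\lambda^{\rm emp}-\nu_{12}|\le|\nu_1-k|+|\nu_2-k| .$$
By Bernstein's inequality and (C3), $|\widehat\lambda^{\rm emp}-\lambda_2(\alpha,\rho_{12})|\le C\sqrt q\,r_n$ with the stated probability. Likewise $|\check\rho-\rho_{12}|\le C\sqrt{q/n}$.

The function $\lambda_2$ is continuously differentiable on $[\alpha_0,\alpha_1]\times[-1+\sigma^2,1-\sigma^2]$. Its derivative in $\alpha$ is the covariance of an increasing indicator and the strictly decreasing function $\log\cos\theta$, under the density proportional to $\cos^\alpha\theta$. This derivative is negative, hence at most $-c$ on that compact set. The claim follows. ∎

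**Proof of Theorem 2.1.** Put $\delta_q=\sqrt{(\log d+q)/n}$. By Lemma 5.5, Markov's inequality and a union bound, with probability at least $1-Ce^{-q}$,
$$\|\widehat R-R\|\le C\delta_q,\qquad\|\widetilde R-\widehat R\|\le C\delta_q,\qquad\|\Delta_2\|\le C\delta_q^2 .\tag{5.11}$$
The second bound holds because $R\in\mathcal C$.

For an integer $m\ge2$, there are at most $d^m$ vectors $v\in\mathbb N_0^d$ with $\|v\|_1=m$. Apply Lemma 5.5 to each of them, with moment order $m(\log d+1)+q$, and sum over $m$. With probability at least $1-e^{-q}$,
$$|v^T\Delta_1v|\le C\sqrt m\,\delta_q\,v^TRv$$
for all these $v$ and all $m\ge2$ with $m\delta_q^2\le1$.

Now let $w\in[0,\infty)^d$ be nonzero. Draw $m$ independent indices from the distribution $w/\|w\|_1$, and let $v$ be the vector of counts. Since $\Delta_1$ has zero diagonal, averaging over this draw gives
$$E\,v^T\Delta_1v=m(m-1)\frac{w^T\Delta_1w}{\|w\|_1^2},\qquad E\,v^TRv=m+m(m-1)\frac{w^TRw}{\|w\|_1^2}.$$
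On the same event, therefore, for all $w\ge0$ and all such $m$,
$$|w^T\Delta_1w|\le C\sqrt m\,\delta_q\Big(w^TRw+\frac{\|w\|_1^2}{m-1}\Big).\tag{5.12}$$

Work on the intersection of these events with the event of Lemma 5.6. Let $x$ be as in the theorem and $H=H(x)$. Apply Lemmas 5.1 and 5.3 with tail index $\widehat\alpha$; by Lemma 5.4 this changes $H$ by at most a constant factor.

Use (5.12) with $m=\lceil H\rceil+1$ and $w=\varphi$, extended by zeros. Together with (5.11) and Lemma 5.1, this gives
$$|\langle\varphi^T\Delta\varphi\rangle|\le CH^{3/2}\delta_q+CH^2\delta_q^2 .$$
Since $\|\Delta\mu\|\le CH\delta_q$ and $\log p\le CH$, the remainder in Lemma 5.3 is at most $CH^3\delta_q^2$. By assumption $H^3\delta_q^2\le c$, so all these terms are at most $CH^{3/2}\delta_q$.

Finally, by Lemma 5.4, $f(R,0)$ evaluated at $\widehat\alpha$ differs from $\log\lambda(x)$ by at most $C\log(eH)|\widehat\alpha-\alpha|$. Lemma 5.6 completes the proof. ∎

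**Proof of Theorem 2.2.** Condition on the first half of the sample. Then $\widehat\alpha$, $\mu$ and the law of $\varphi$ at $(R,0)$ are fixed. By Minkowski's inequality and Lemmas 5.1 and 5.5,
$$\big\|\langle\varphi^T\Delta_1\varphi\rangle\big\|_{L^q}\le C\langle\varphi^TR\varphi\rangle\sqrt{q/n}\le CH\sqrt{q/n}.$$
Lemma 5.5 with moment order $\log d+q$, and a union bound over $j$, give $\|\Delta_1\mu\|\le C\sqrt H\delta_q$ with probability at least $1-e^{-q}$.

On the event (5.11), we also have $|\langle\varphi^T\Delta_2\varphi\rangle|\le CH^2\delta_q^2$ and $\|\Delta_2\mu\|\le CH\delta_q^2\le C\delta_q$. So the remainder in Lemma 5.3 is at most $CH^2\delta_q^2\log d$. Conclude with Markov's inequality and Lemmas 5.4 and 5.6. ∎

**Proof of Theorem 3.1.** We use distributions $X=\zeta W$ with nonnegative correlations, so that (C2) holds. The radius is regularly varying by Breiman's lemma. Every $\zeta$ below satisfies the hypothesis of Proposition 4.1, with $B'$ depending only on $\alpha_0,\alpha_1,\beta$. Hence (C3) holds for large $B$. Unless stated otherwise, $P(\zeta>s)=s^{-\alpha_1}$ for $s\ge1$.

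*A separation bound.* Let $|J|=m$ and $0\le\theta\le1/(2m)$. Consider correlation matrices on $J$ with off-diagonal entries in $[0,\theta]$. They lie in $\mathcal C$. By (5.8), $\lambda(x^J)$ increases with every correlation. Hence $\lambda(x^J)\ge(1-\Phi(1))^m/m_\alpha$, and $H(x^J)\le C_2m$ for a constant $C_2\ge16$. Choose $m=\lfloor H/C_2\rfloor$.

At any such matrix $\Gamma$, convexity of $\varphi$, (5.5) and Lemma 5.1 give
$$\mu_j\ge\varphi((\Gamma\mu)_j)\ge\varphi(\mu_j+\theta\|\mu\|_1)\ge\varphi(\mu_j+C).$$
Thus $\mu_j\ge c$. If $J_0\subset J$ has at least $m/2$ elements and $H_0$ is large, then
$$\sum_{i\ne j\in J_0}\langle\varphi_i\varphi_j\rangle\ge\Big(\sum_{j\in J_0}\mu_j\Big)^2-\langle\|\varphi\|_2^2\rangle\ge cm^2 .$$
Let $\Gamma\le\Gamma'$ entrywise be two such matrices, differing by $\theta$ on all pairs from $J_0$. Integrating (5.8) gives
$$f(\Gamma',0)-f(\Gamma,0)\ge c\theta m^2 .\tag{5.13}$$

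Let $R^J$ be the $d\times d$ correlation matrix with entries $\theta$ on pairs from $J$, and zeros elsewhere off the diagonal. This is the planted model familiar from sparse principal components (Berthet and Rigollet (2013)). By data processing, the Kullback–Leibler divergence of the sample under $R^J$ from the sample under the identity is at most
$$-\tfrac n2\log\det R^J\le Cnm^2\theta^2 .$$
We use the two-point and Fano bounds as in Tsybakov (2009, Chapter 2).

*First term of (b).* Take $\theta=c/(m\sqrt n)$. The divergence is at most $1/8$, and by (5.13) the two values of $\log\lambda(x^J)$ differ by at least $cm/\sqrt n$.

*First term of (a).* Take $m$ disjoint blocks of $l=\lfloor d/m\rfloor\ge16$ indices, and consider the sets $J$ with one index in each block. At most $2^ml^{m/2}$ of them share more than $m/2$ indices with a given one. Greedy selection gives a family $\mathcal J$ of at least $l^{m/4}$ sets with pairwise intersections of size at most $m/2$. Put
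$$\theta=c\min\Big\{\frac1m,\sqrt{\frac{\log l}{mn}}\Big\}.$$
Then all divergences are at most $\frac14\log|\mathcal J|$.

Under each model $R^{J'}$, all points $x^J$ with $J\in\mathcal J$ satisfy $H(x^J)\le H$. For $J\ne J'$, apply (5.13) with $J_0=J\setminus J'$. The values of $\log\lambda(x^J)$ under $R^J$ and $R^{J'}$ differ by at least $c\theta m^2$. Fano's inequality gives the claim, since $\log l\ge c\log(ed/H)$.

*The term $r_n\log H$.* We adapt the construction of Hall and Welsh (1984). Let $R$ be the identity, and put
$$s_n^{-\alpha_1}=n^{-1/(2\beta+1)},\qquad\eta=cr_n=cs_n^{-\alpha_1\beta},\qquad\alpha'=\alpha_1-\eta\ge\alpha_0 .$$
Let $\zeta'$ have the same tail function as $\zeta$ up to $s_n$, and $P(\zeta'>s)=s_n^{-\eta}s^{-\alpha'}$ beyond $s_n$. The divergence between the two samples is at most $Cns_n^{-\alpha_1}\eta^2\le1/8$.

The number $\kappa=s_n^{-\eta}$ is bounded away from zero. For $1\le s\le s_n$,
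$$0\le\kappa^{-1}s^{\alpha'}P(\zeta'>s)-1=(s_n/s)^\eta-1\le C\eta\log(s_n/s)\le Cs^{-\alpha'\beta}.$$
The corresponding bound is immediate for $s<1$ and for $s>s_n$. So Proposition 4.1 applies to $\zeta'$.

Under $P^*$, the minimum of $W_j$ over $J$ has density proportional to $r^\alpha\Phi'(r)(1-\Phi(r))^{m-1}$ on $r>0$. This is $r^\alpha e^{-(m-1)r/2}$ times a decreasing function, because the normal hazard rate exceeds $1/2$ there. So its mean is at most $2(\alpha+1)/(m-1)$. By (5.10) and Jensen's inequality,
$$\partial_\alpha\log\lambda(x^J)\le C-\log m\le-\tfrac12\log m .$$
The two values of $\log\lambda(x^J)$ thus differ by at least $cr_n\log H$. This gives the second term in both (a) and (b). Since a maximum of two terms is at least half their sum, the theorem follows. ∎

**Proof of Proposition 4.1.** Let $\underline W=\min_{j\in J}W_j$. Its density at $r$ is
$$\Phi'(r)\sum_{j\in J}P\big(W_i-\rho_{ij}W_j\ge(1-\rho_{ij})r\text{ for all }i\in J\setminus\{j\}\big).$$
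The sum is nonincreasing in $r$, as observed for maxima by Chernozhukov, Chetverikov and Kato (2015). Hence
$$E\underline W_+^{\alpha+\alpha\beta}\big/E\underline W_+^\alpha\le m_{\alpha+\alpha\beta}/m_\alpha .$$
Conditioning on $\underline W$ and using (1.4), we obtain
$$P(\zeta\underline W>z)=\kappa m_\alpha\lambda(x^J)z^{-\alpha}\big(1+O(z^{-\alpha\beta})\big),\qquad z>0,$$
uniformly in $d$, $R$ and $J$.

The same formula for a single index gives $t=P(\zeta W_1>z)=\kappa m_\alpha z^{-\alpha}(1+O(z^{-\alpha\beta}))$. For $t\le t_0$ the corresponding $z$ is large, and $z^{-\alpha}=O(t)$. Dividing the two expansions proves the claim. ∎
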